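# SHARP CONVERGENCE CONDITIONS AND RATES FOR THE CQ METHOD WITH GAN OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CQ method is a basic solver for split feasibility problems. We analyse it for consistent problems in real Hilbert spaces, with an arbitrary nonzero bounded linear operator $B$, step size $\|B\|^{-2}$, and two generalized averaged nonexpansive (GAN) operators with exponents $\lambda_1,\lambda_2$. Without any regularity assumption, we determine all triples $(\lambda_1,\lambda_2,B)$ for which the method always converges in norm, and all triples for which it always converges linearly. We also prove that consecutive iterates differ by $o(k^{-1/\Lambda})$, where $\Lambda$ is given explicitly by the exponents and the two largest singular values of $B$. If $\Lambda>1$ and the domain has dimension at least two, this rate cannot be improved for any $B$.

**Key words:** *split feasibility, GAN operator, Landweber transform, rate of convergence*

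**2020 Mathematical Subject Classification:** *47H09, 47H10, 47J25*

## 1. Introduction.

Split feasibility problems model inverse problems in which one constraint is imposed on the unknown and another on its measurements [6]. Let $\mathcal K_1,\mathcal K_2$ be real Hilbert spaces, let $B\colon\mathcal K_1\to\mathcal K_2$ be a nonzero bounded linear operator, and let $G_i\colon\mathcal K_i\to\mathcal K_i$. In fixed-point form, the task is to find a point of
$$F=\operatorname{Fix}G_1\cap B^{-1}(\operatorname{Fix}G_2).\tag{1}$$
We assume throughout that $F\ne\varnothing$. The CQ method, introduced by Byrne [4] for projections, is
$$z_{k+1}=G_1\Big(z_k+\frac1{\|B\|^2}B^*(G_2-I)Bz_k\Big).\tag{2}$$

Cegielski, Reich and Zalas [5] studied (2) for strongly quasi-nonexpansive operators. Their norm and linear convergence results require a closed range of $B$ and regularity of the operators and sets involved. Norm convergence can fail for firmly nonexpansive operators [9], and even for projections [11].

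Lin and Xu [13] introduced GAN operators. They showed that the Picard iterates of a GAN operator with exponent $\lambda$ and a fixed point have steps of size $o(k^{-1/\lambda})$. Gautam and Vineet [8, Theorem 7] stated weak, norm and linear convergence of (2), under regularity assumptions, for two GAN operators on $\mathbb R^n$. For a common exponent $\lambda$ they deduced the rate $o(k^{-1/\lambda})$. Their proof transfers regularity through an invertible $B$, and uses the assertion that the Landweber transform keeps the exponent. That assertion can fail for singular $B$ when $\lambda<2$ (see Section 4). For general $B$ and exponents $\lambda_1,\lambda_2$, this approach gives $o(k^{-1/\nu})$ with $\nu=\max\{2,\lambda_1,\lambda_2\}$.

Here we determine when the regularity assumptions can be dropped. The method converges in norm for all GAN operators with exponents $\lambda_1,\lambda_2$ and all starting points if and only if

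**(N)** $\dim\mathcal K_1<\infty$; or $\lambda_1\le1$ and $\lambda_2\le1$; or $\lambda_1\le1$ and $B$ has finite rank.

It converges linearly for all such operators and starting points if and only if

**(L)** $\lambda_1<1$, $\lambda_2<1$, and $B$ has closed range.

We also find the rate. Let
$$\gamma=\|B\|^{-1}\inf_{\|w\|=1}\big\|B|_{w^\perp}\big\|\in[0,1]$$
be the ratio of the second singular value of $B$ to the first, and put
$$\Lambda=\max\{1,\lambda_1,\lambda_B\},\qquad 
\lambda_B=\begin{cases}1,&\gamma=0,\\ \min\{\lambda_2,2\},&0<\gamma<1,\\ \lambda_2,&\gamma=1.\end{cases}\tag{3}$$
Then $\|z_{k+1}-z_k\|=o(k^{-1/\Lambda})$. For instance, if $\lambda_1\le2$ and $B$ is a matrix whose largest singular value is simple, the rate is $o(k^{-1/2})$ however large $\lambda_2$ is. When $\Lambda>1$ and $\dim\mathcal K_1\ge2$, the rate is optimal for each individual $B$.

Section 2 collects the basic estimates. Section 3 shows that exponent $1$ is the threshold for norm convergence. Section 4 treats a three-point inequality that survives the Landweber transform. Section 5 contains the main theorem and its converse, and Section 6 illustrates them on matrix completion.

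## 2. Preliminaries.

### 2.1. Fejér monotone sequences and regular problems.

We use the following classical result.

**Theorem 1** [14]. *Let $T$ be nonexpansive on a Hilbert space, $\operatorname{Fix}T\neq\varnothing$, and $z_k=T^kz_0$. If $z_{k+1}-z_k\to0$, then $z_k$ converges weakly to some $z_\infty\in\operatorname{Fix}T$.*

Such a sequence is Fejér monotone: $\|z_k-p\|$ is nonincreasing for each $p\in\operatorname{Fix}T$. Hence $\|z_\infty-p\|\le\|z_k-p\|$, and
$$\|z_k-z_\infty\|\le2d(z_k,\operatorname{Fix}T).\tag{4}$$

**Definition 1.** *Put $\rho(x)=\|x-G_1x\|+\|Bx-G_2Bx\|$. Problem (1) is* boundedly regular *if $\rho(x_k)\to0$ implies $d(x_k,F)\to0$ for bounded sequences. It is* boundedly linearly regular *if on each bounded set $d(x,F)\le\kappa\rho(x)$ for some $\kappa>0$.*

**Remark.** In [8, Theorem 7] it is assumed that $G_1$, $G_2$ and the families $\{\operatorname{im}B,\operatorname{Fix}G_2\}$, $\{\operatorname{Fix}G_1,B^{-1}(\operatorname{Fix}G_2)\}$ are boundedly (linearly) regular. If $\operatorname{im}B$ is closed, as it is in $\mathbb R^n$, these assumptions imply the corresponding property in Definition 1. To see this, chain them with the bound
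$$d(x,B^{-1}(\operatorname{Fix}G_2))\le \mathrm{const}\cdot d(Bx,\operatorname{im}B\cap\operatorname{Fix}G_2),$$
which follows from the open mapping theorem.

### 2.2. Landweber and GAN operators.

Given an operator $G$ and points $x,y$, we write
$$u=x-y,\qquad v=(I-G)x-(I-G)y,$$
$$\delta_G(x,y)=\|u\|^2-\|Gx-Gy\|^2=2\langle u,v\rangle-\|v\|^2 .$$

**Definition 2** [13]. *An operator $G$ on a Hilbert space is $\mu$-GAN with exponent $\lambda$, where $\lambda,\mu>0$, if $\|Gx-Gy\|^\lambda+\mu\|v\|^\lambda\le\|u\|^\lambda$ for all $x,y$.*

By monotonicity of the $\ell^p$ norms, such a $G$ is $\mu^{\lambda'/\lambda}$-GAN with every exponent $\lambda'\ge\lambda$ [13, Proposition 3.4]. For $\lambda\ge1$, Jensen's inequality has two further consequences. First, countable convex combinations of $\mu$-GAN operators with exponent $\lambda$ that fix $0$ are again such operators. Second, suppose that $G$ is continuous, is differentiable at all but countably many points of each segment, and satisfies there
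$$\|DG\|^\lambda+\mu\|I-DG\|^\lambda\le1.\tag{5}$$
Then $G$ is $\mu$-GAN with exponent $\lambda$.

**Lemma 1.** *If $G$ is $\mu$-GAN with exponent $\lambda$ and $0<\theta\le\min\{1,1/\lambda\}$, then*
$$\|u\|\|v\|\le2\mu^{-1/\lambda}\delta_G(x,y)^\theta\|u\|^{2-2\theta}.$$

**Proof.** Let $u\ne0$, $\lambda'=1/\theta$ and $t=\|Gx-Gy\|/\|u\|\le1$. Then
$$\big(\mu^{1/\lambda}\|v\|/\|u\|\big)^{\lambda'}\le1-t^{\lambda'}\le\lambda'(1-t^2).$$
It remains to note that $(\lambda')^{1/\lambda'}\le2$. □

The *Landweber transform* of $G$ is $\mathcal L\{G\}=I-\|B\|^{-2}B^*(I-G)B$. We put $L=\mathcal L\{G_2\}$ and $T=G_1L$, so that (2) reads $z_{k+1}=Tz_k$.

Replacing $B$ by $B/\|B\|$ and $G_2$ by $G_2(\|B\|\,\cdot)/\|B\|$ leaves $T$, $F$ and the GAN parameters unchanged. **In all proofs we therefore take $\|B\|=1$.** The spectral theorem then gives:

- (S1) If $\gamma<1$, there is a unit vector $w$ with $B^*Bw=w$ and $\|B|_{w^\perp}\|=\gamma$. In particular, $\gamma=0$ means that $B$ has rank one.
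- (S2) If $0<\sigma<\gamma$, the spectral subspace of $B^*B$ for $[\sigma^2,1]$ has dimension at least two.

From now on $G_i$ is $\mu_i$-GAN with exponent $\lambda_i$, and $\nu=\max\{2,\lambda_1,\lambda_2\}$. The letter $C$ denotes constants depending only on $\lambda_1,\lambda_2,\mu_1,\mu_2,\gamma$. For $x,y\in\mathcal K_1$ put
$$f=(I-G_2)Bx-(I-G_2)By,\qquad g=(I-G_1)Lx-(I-G_1)Ly .$$
The vector $v$ associated with $T$ is then $v=B^*f+g$.

**Lemma 2.** *The operators $L$ and $T$ are nonexpansive. For all $x,y\in\mathcal K_1$ and $p\in F$,*
$$\delta_T(x,y)=\delta_{G_1}(Lx,Ly)+\delta_{G_2}(Bx,By)+\big(\|f\|^2-\|B^*f\|^2\big),\tag{6}$$
$$\|f\|+\|g\|\le C\delta_T(x,y)^{1/\nu}\|u\|^{1-2/\nu},\tag{7}$$
$$\|v\|^2\le\|u\|^2+C\delta_T(x,y),\tag{8}$$
$$\|x-Tx\|^\nu\le\rho(x)^\nu\le C\delta_T(x,p)\|x-p\|^{\nu-2}.\tag{9}$$
*Moreover, $\operatorname{Fix}T=F$, $\rho(z_k)\to0$, and $z_k$ converges weakly to some $z_\infty\in F$.*

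**Proof.** We have
$$\delta_L(x,y)=2\langle Bu,f\rangle-\|B^*f\|^2=\delta_{G_2}(Bx,By)+\|f\|^2-\|B^*f\|^2\ge0 .$$
This gives (6), in which all three terms are nonnegative. Lemma 1 with $\theta=1/\nu\le1/2$, applied to $G_1$ and $G_2$, gives (7). Young's inequality then gives (8).

For $y=p$ we have $f=(I-G_2)Bx$, $g=(I-G_1)Lx$ and $\|x-Lx\|\le\|f\|$. Thus
$$\|x-Tx\|\le\rho(x)\le\|g\|+3\|f\|,$$
which proves (9) and $\operatorname{Fix}T=F$. Since $\sum_k\delta_T(z_k,p)\le\|z_0-p\|^2$, we get $\rho(z_k)\to0$, and Theorem 1 applies. □

## 3. Automatic regularity and its failure.

We first show that exponents at most $1$ make regularity assumptions unnecessary. Part (i) below is close to [13, Proposition 3.7]. Part (ii) reflects the rigidity of the $\delta$-monotone maps studied by Kovalev [12].

**Proposition 1.** *Let $G\ne I$ be GAN with exponent $\lambda$ on a Hilbert space $\mathcal K$, and let $\operatorname{Fix}G\ne\varnothing$.*

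*(i) If $\lambda<1$, then $\operatorname{Fix}G=\{p\}$ and $\|x-Gx\|\ge t_0\|x-p\|$ for all $x$, with some $t_0>0$.*

*(ii) If $\lambda\le1$, $y_k\rightharpoonup y$ and $y_k-Gy_k\to0$, then $y_k\to y$ in norm.*

**Proof.** (i) Let $x\notin\operatorname{Fix}G$, $p\in\operatorname{Fix}G$ and $t=\|x-Gx\|/\|x-p\|$. If $t\le1$, then $\mu t^\lambda\le1-(1-t)^\lambda\le t$. Hence $t\ge t_0:=\min\{1,\mu^{1/(1-\lambda)}\}$. Letting $x$ tend to a boundary point of $\operatorname{Fix}G$, we see that every fixed point equals this boundary point.

(ii) We may assume $\dim\mathcal K\ge2$. Put $A=I-G$. By Lemma 1 with $\theta=1$, there is $\alpha\in(0,1)$ such that
$$\langle Ax-Ax',x-x'\rangle\ge\alpha\|Ax-Ax'\|\|x-x'\|\quad\text{for all }x,x'.\tag{10}$$

We claim that $\operatorname{Fix}G$ has empty interior. Suppose that $p_0$ is an interior point, and let $r=d(p_0,\mathcal K\setminus\operatorname{Fix}G)>0$. For $x\notin\operatorname{Fix}G$ put $n=Ax/\|Ax\|$, choose a unit vector $n'\perp n$, and set $n_\pm=\sqrt{1-\alpha^2}\,n\pm\alpha n'$. For each fixed point $p$, (10) gives
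$$\langle n,x-p\rangle\ge\alpha\|x-p\|,\qquad|\langle n',x-p\rangle|\le\sqrt{1-\alpha^2}\,\|x-p\|,$$
so $\langle n_\pm,x-p\rangle\ge0$. Take $p=p_0+rn_\pm$ and average over the two signs. This gives $r\le\sqrt{1-\alpha^2}\,\|x-p_0\|$. Taking the infimum over $x$ yields a contradiction.

Now put $x'=y_k$ in (10), with $x\notin\operatorname{Fix}G$. In the limit, $\alpha\limsup_k\|x-y_k\|\le\|x-y\|$. By the claim we may let $x\to y$. □

The next proof uses indices of smallest residual, a device taken from [10].

**Proposition 2.** *If $G_1=I$ and $\lambda_2\le1$, then $z_k\to z_\infty$ in norm, for every $B$.*

**Proof.** Put $x_k=z_k-z_\infty$ and $f_k=(I-G_2)Bz_k$. Then $x_k-x_{k+1}=B^*f_k$ and $x_k\rightharpoonup0$. Lemma 1 with $\theta=1$ and (6) give $\sum_k\|f_k\|\|Bx_k\|<\infty$. If $\inf_k\|Bx_k\|>0$, the steps are summable and we are done. If some $Bx_k=0$, the sequence is eventually constant.

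Otherwise there are infinitely many $l$ with $\|Bx_l\|\le\|Bx_k\|$ for all $k\le l$. For such $l$ and $j<l$,
$$|\langle x_j-x_l,x_l\rangle|=\Big|\sum_{k=j}^{l-1}\langle f_k,Bx_l\rangle\Big|\le\sum_{k\ge j}\|f_k\|\|Bx_k\|.$$
Let $l\to\infty$ and then $j\to\infty$. Since $\|x_k\|$ is nonincreasing, it tends to $0$. □

For exponents greater than $1$ this rigidity disappears. The following family provides our main examples.

**Lemma 3.** *Let $\lambda>1$, $\mu>0$ and $m=\lambda/(\lambda-1)$. There is $c\in(0,1/12]$ with the following property. Let $J$ be skew-adjoint with $\|J\|\le1$. Let $h,b\colon\mathbb R\to\mathbb R$ be continuous and piecewise linear, put $a=h^m$, and assume*
$$0\le h\le c,\qquad0\le h'\le c,\qquad0\le b\le ca^{1/\lambda},\qquad|b'|\le a/2 .$$
*Then the operator defined by $G0=0$ and*
$$Gy=e^{-a(t)}e^{b(t)J}y,\qquad t=\log\|y\|,$$
*is $\mu$-GAN with exponent $\lambda$. In particular, every closed ball of positive radius is the fixed point set of a $\mu$-GAN operator with exponent $\lambda$.*

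**Proof.** Choose $c\le1/12$ with $(m+3)c\le\min\{1,(4\mu)^{-1/\lambda}\}$. With $n=y/\|y\|$,
$$DG(y)\xi=e^{-a}e^{bJ}\big(\xi+\langle n,\xi\rangle(b'Jn-a'n)\big).$$
Since $h^{m-1}=a^{1/\lambda}$, we have $0\le a'\le mca^{1/\lambda}\le1$. Therefore
$$\|DG\|\le e^{-a}(1+a/2)\le1-a/4,$$
$$\|I-DG\|\le a+b+a'+|b'|\le(m+3)ca^{1/\lambda}.$$
These bounds imply (5). For the ball of radius $R$ centred at $0$, take $b=0$ and $h(t)=c\min\{1,(t-\log R)_+\}$. Other balls are obtained by translation. □

**Proposition 3.** *Let $B$ have infinite rank, and let $\lambda>1$, $\mu>0$. There is a $\mu$-GAN operator $G$ with exponent $\lambda$ and $G0=0$ such that some orbit of $\mathcal L\{G\}$ does not converge in norm.*

**Proof.** *Step 1: a model sequence.* We use the Gaussian curve, as Bauschke and Tung [3] did for firmly nonexpansive maps. The vectors
$$\xi(t)=e^{-t^2}\big((\sqrt2\,t)^i/\sqrt{i!}\big)_{i\ge0}\in\ell^2$$
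satisfy $\langle\xi(t),\xi(t')\rangle=e^{-(t-t')^2}$. For $j\ge0$ put
$$\tau_j=\sum_{i=1}^j\frac1i,\qquad\varrho_j=\exp\Big(-\sum_{i=1}^j\frac1{i^2}\Big),\qquad x_j=\varrho_j\xi(\tau_j).$$
For $l\ge j\ge1$ and $\tau=\tau_l-\tau_j$,
$$\langle x_l,x_{j-1}-x_j\rangle=\varrho_l\varrho_{j-1}\big(e^{-(\tau+1/j)^2}-e^{-\tau^2-1/j^2}\big)\le0,\tag{11}$$
with equality for $l=j$. Also $\|x_j\|\le1$, and for every $j$
$$\lim_{l\to\infty}\|x_j-x_l\|\ge\sqrt2\,e^{-\pi^2/6}>1/4.\tag{12}$$
The space $\operatorname{im}B^*$ is infinite-dimensional. By the Gram–Schmidt process, the linear span of the $x_j$ embeds isometrically into it. So we may assume $x_j\in\operatorname{im}B^*$.

*Step 2: target sets.* Let $n_j=(x_{j-1}-x_j)/\|x_{j-1}-x_j\|$. Choose a unit vector $w_j$ with $B^*w_j=\beta_jn_j$, where $0<\beta_j\le1$. Put $\eta_1=1/100$, $\eta_{j+1}=\beta_j\eta_j/4$, and
$$Y_j=\{x:\|x\|\le1/\eta_j,\ \langle x,n_j\rangle\le0\}.$$
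Let $D_j\subset\mathcal K_2$ be the closed ball with centre $-R_jw_j$ and radius $R_j+2\eta_{j+1}$, and let $Z_j=B^{-1}(D_j)$.

For $x\in Y_j$ we have $\|Bx+R_jw_j\|^2\le R_j^2+\eta_j^{-2}$. So we can fix $R_j$ so large that $Z_j$ contains every point within distance $\eta_{j+1}$ of $Y_j$. On the other hand, every $x\in Z_j$ satisfies
$$\langle x,n_j\rangle=\langle Bx,w_j\rangle/\beta_j\le\eta_j/2 .$$
By Lemma 3 there is a $\mu$-GAN operator $S_j$ with exponent $\lambda$ and $\operatorname{Fix}S_j=D_j\ni0$.

*Step 3: one stage.* For $0<\varepsilon_j\le\eta_j/2$ put
$$L_j=\mathcal L\{I-\varepsilon_j(I-S_j)\},\qquad y_k=L_j^kx_{j-1}.$$
By Lemma 2, $y_k$ is Fejér monotone with respect to $Z_j$ and converges weakly to a point of $Z_j$. Since $0,x_j\in Z_j$,
$$\|y_k\|\le1,\qquad\|y_{k+1}-y_k\|\le2\varepsilon_j\le\eta_j,$$
$$\langle y_k,n_j\rangle=\langle y_k-x_j,n_j\rangle\le\|x_{j-1}-x_j\|.$$
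If $p\perp n_j$ and $\|p\|=1/\eta_j$, then $\|y_k-p\|\le\|y_0-p\|$, which gives $2\langle y_0-y_k,p\rangle\le1$. Hence the component of $y_k-x_j$ orthogonal to $n_j$ has norm at most $\eta_j/2$.

By weak convergence there is a first index $N_j$ with $\langle y_{N_j},n_j\rangle\le\eta_j$. The bound on the steps gives $\langle y_k,n_j\rangle\ge0$ for $k\le N_j$. Thus $\|y_{N_j}-x_j\|\le2\eta_j$, and $y_0,\dots,y_{N_j}$ lie within $\eta_j/2$ of the segment $[x_{j-1},x_j]$. By (11), this segment lies in $Y_i$ for every $i<j$. Therefore
$$y_0,\dots,y_{N_j}\in Z_i\qquad(i<j).\tag{13}$$

*Step 4: gluing.* Choose the $\varepsilon_j$ recursively so that, in addition, $2N_j\sum_{l>j}\varepsilon_l\le\eta_j$ for all $j$. The operator
$$G=I-\sum_j\varepsilon_j(I-S_j)$$
is a convex combination of $I$ and the $S_j$. So it is $\mu$-GAN with exponent $\lambda$ and fixes $0$.

Let $\widetilde L=\mathcal L\{G\}$. By (13), the points of stage $j$ satisfy $\|\widetilde Ly_k-y_{k+1}\|\le2\sum_{l>j}\varepsilon_l$ for $k<N_j$. Since $\widetilde L$ is nonexpansive, $\|\widetilde L^{N_j}x_{j-1}-x_j\|\le3\eta_j$, and hence
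$$\|\widetilde L^{N_1+\dots+N_j}x_0-x_j\|\le3\sum_i\eta_i\le1/25\quad\text{for all }j.$$
By (12), the orbit of $x_0$ is not a Cauchy sequence. □

## 4. Preservation of a three-point inequality.

The Landweber transform does not always preserve the GAN exponent.

**Example.** The operator $G\equiv0$ on $\mathbb R^2$ is $1$-GAN with every exponent. For $B=\operatorname{diag}(1,0)$ we get $\mathcal L\{G\}=\operatorname{diag}(0,1)$. At $u=(t,1)$ the GAN inequality for this operator reads $1+\mu t^\lambda\le(1+t^2)^{\lambda/2}$. It fails for small $t>0$ when $\lambda<2$.

We therefore work with triples $\mathbf x=(x_1,x_2,x_3)$, on which operators act coordinatewise. With indices modulo $3$, put
$$\partial_i\mathbf x=x_i-x_{i+1},\qquad|\mathbf x|^2=\sum_i\|\partial_i\mathbf x\|^2,$$
$$[\mathbf x,\mathbf y]=\sum_i\langle y_i+y_{i+1},x_i-x_{i+1}\rangle=\langle\partial_1\mathbf x,\partial_2\mathbf y\rangle-\langle\partial_2\mathbf x,\partial_1\mathbf y\rangle .$$
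This form is bilinear and skew-symmetric, and $|[\mathbf x,\mathbf y]|\le|\mathbf x||\mathbf y|$. For a nonexpansive $S$ put
$$\omega_S(\mathbf x)=[\mathbf x,\mathbf x-S\mathbf x],\qquad\delta_S(\mathbf x)=|\mathbf x|^2-|S\mathbf x|^2 .$$
The point of this definition is the identity $\omega_L(\mathbf x)=\omega_{G_2}(B\mathbf x)$.

For linear $S$, bounds on $\omega_S$ restrict the numerical range of $S$. Such restrictions are known to give rates for linear iterations [1]. They motivated this section, as did the three-point condition defining angle-bounded operators [2].

**Lemma 4.** *(i) If $G$ and $\theta$ are as in Lemma 1, then*
$$|\omega_G(\mathbf x)|\le|\mathbf x||\mathbf x-G\mathbf x|\le12\mu^{-1/\lambda}\delta_G(\mathbf x)^\theta|\mathbf x|^{2-2\theta}.$$

*(ii) If $S$ is nonexpansive and $P$ is an orthogonal projection with $\dim\ker P\le1$, then*
$$|\omega_S(\mathbf x)|\le\tfrac12\delta_S(\mathbf x)+2|\mathbf x||P(\mathbf x-S\mathbf x)| .$$

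**Proof.** (i) Put $\mathbf v=\mathbf x-G\mathbf x$. If $\partial_i\mathbf x$ is one of the two longest sides of $\mathbf x$, the triangle inequality gives $|\mathbf x|\le\sqrt6\,\|\partial_i\mathbf x\|$. For at least one of these two indices, also $|\mathbf v|\le\sqrt6\,\|\partial_i\mathbf v\|$. Apply Lemma 1 to that side.

(ii) Put $\mathbf v=\mathbf x-S\mathbf x$ and $\mathbf m=(\mathbf x+S\mathbf x)/2$. Then $\omega_S(\mathbf x)=[\mathbf m,\mathbf v]$ and $|\mathbf m|\le|\mathbf x|$. Let $\alpha_i$ and $\beta_i$ be the coordinates of $\partial_i\mathbf m$ and $\partial_i\mathbf v$ along $\ker P$ (zero if $P=I$). The products
$$t_i=\alpha_i\beta_i=\tfrac12\delta_S(x_i,x_{i+1})-\langle P\partial_i\mathbf m,P\partial_i\mathbf v\rangle$$
satisfy $\sum_i|t_i|\le\frac12\delta_S(\mathbf x)+|\mathbf x||P\mathbf v|$. Since $\sum_i\alpha_i=\sum_i\beta_i=0$,
$$(\alpha_1\beta_2-\alpha_2\beta_1)^2=(t_3-t_1-t_2)^2-4t_1t_2\le\Big(\sum_i|t_i|\Big)^2 .$$
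Finally, $[\mathbf m,\mathbf v]=\alpha_1\beta_2-\alpha_2\beta_1+[P\mathbf m,P\mathbf v]$, and the last term is at most $|\mathbf x||P\mathbf v|$ in absolute value. □

**Proposition 4.** *With $\theta=1/\Lambda$, the CQ operator satisfies*
$$|\omega_T(\mathbf x)|\le C\delta_T(\mathbf x)^\theta|\mathbf x|^{2-2\theta}.\tag{14}$$
*If $\Lambda\ge2$, there is also an orthogonal projection $P$ with $\dim\ker P\le1$ such that*
$$\|Pv\|\le C\delta_T(x,y)^\theta\|u\|^{1-2\theta}\quad\text{for all }x,y.\tag{15}$$

**Proof.** We repeatedly use $\delta_T(x,y)\le\|u\|^2$ and $\delta_T(\mathbf x)\le|\mathbf x|^2$.

*Case $\Lambda\ge2$.* If $\gamma=1$, then $\Lambda=\nu$, and (7) gives (15) with $P=I$.

If $\gamma<1$, take $w$ from (S1) and let $P$ be the projection onto $w^\perp$. Write $f=\alpha Bw+f'$ with $f'\perp Bw$. Then $B^*f=\alpha w+B^*f'$, where $B^*f'\perp w$ and $\|B^*f'\|\le\gamma\|f'\|$. By (6),
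$$(1-\gamma^2)\|PB^*f\|^2\le(1-\gamma^2)\|f'\|^2\le\|f\|^2-\|B^*f\|^2\le\delta_T(x,y).$$
Since $\lambda_1\le\Lambda$, Lemma 1 gives $\|g\|\le C\delta_T(x,y)^\theta\|u\|^{1-2\theta}$. So (15) holds in this case too.

Applying (15) to the three sides of $\mathbf x$ and using Lemma 4(ii), we obtain (14).

*Case $\Lambda<2$.* By (3), either $\lambda_2\le\Lambda$ or $B$ has rank one. We claim that in both cases
$$|\omega_L(\mathbf x)|\le C\delta_L(\mathbf x)^\theta|\mathbf x|^{2-2\theta},\qquad|\mathbf x-L\mathbf x|^2\le C\delta_L(\mathbf x).\tag{16}$$
If $\lambda_2\le\Lambda$, the first bound follows from Lemma 4(i), because $\omega_L(\mathbf x)=\omega_{G_2}(B\mathbf x)$, $\delta_{G_2}(B\mathbf x)\le\delta_L(\mathbf x)$ and $|B\mathbf x|\le|\mathbf x|$. The second follows from Lemma 1 for $G_2$, with $1/2$ in place of $\theta$.

If $B$ has rank one, then $I-L$ takes values in $\mathbb Rw$, and Lemma 4(ii) gives $|\omega_L|\le\delta_L/2$. For the second bound, note that $B^*f$ and $\delta_L(x,y)$ do not change when $x,y$ are projected onto $\mathbb Rw$. So we may assume $B^*f=tu$ with $u\neq0$. Then $\delta_L(x,y)=t(2-t)\|u\|^2$ and $0\le t\le2$. Inequality (8) with $G_1=I$ reads $t^2\le1+Ct(2-t)$, which keeps $t$ away from $2$. Hence $t^2\le Ct(2-t)$, and (16) is proved.

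Now put $\mathbf g=L\mathbf x-T\mathbf x$. By bilinearity,
$$\omega_T(\mathbf x)=\omega_L(\mathbf x)+\omega_{G_1}(L\mathbf x)+[\mathbf x-L\mathbf x,\mathbf g].$$
The first term is bounded by (16) and the second by Lemma 4(i). Since $\lambda_1<2$, Lemma 1 gives $|\mathbf g|^2\le C\delta_T(\mathbf x)$. So by (16) the third term is at most $C\delta_T(\mathbf x)$ in absolute value. This proves (14). □

We now turn (8) and (14) into an inequality for the iterates. Fix $p\in F$ and put
$$v_k=z_k-z_{k+1},\qquad s_k=\|v_k\|,\qquad r_k=\|z_k-p\|,$$
$$\Omega(N,H)=\sum_{k=N}^{2N-1}|\omega_T(z_k,z_{k+H},p)|.$$
Both $s_k$ and $r_k$ are nonincreasing. Let $\theta=1/\Lambda$, and let $K\ge1$ be a constant valid in both (8) and (14). By Hölder's inequality and telescoping, every triple satisfies
$$\sum_{k=0}^{N-1}|\omega_T(T^k\mathbf x)|\le KN^{1-\theta}\big(|\mathbf x|^2-|T^N\mathbf x|^2\big)^\theta|\mathbf x|^{2-2\theta}\le KN^{1-\theta}|\mathbf x|^2.\tag{17}$$

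**Lemma 5.** *If $H\in\{1,2,4,\dots\}$ and $H\le N$, then*
$$NHs_{3N}^2\le6KN^{1-\theta}H^2s_N^2+(r_N^2-r_{2N}^2)+2\Omega(N,H).\tag{18}$$

**Proof.** Put $W(x,y)=\langle(I-T)x+(I-T)y,x-y\rangle$. Then
$$W(x_1,x_2)+W(x_2,x_3)=W(x_1,x_3)+\omega_T(x_1,x_2,x_3).$$
Merging adjacent segments in pairs, we obtain
$$\sum_{i=0}^{H-1}W(z_{k+i},z_{k+i+1})=W(z_k,p)-W(z_{k+H},p)+\omega_T(z_k,z_{k+H},p)+\sum_{h,j}\omega_T(\mathbf x_{k,h,j}).$$
Here $h$ runs over the powers of two less than $H$, $0\le j<H/(2h)$, and
$$\mathbf x_{k,h,j}=(z_{k+2jh},\,z_{k+(2j+1)h},\,z_{k+(2j+2)h}).$$

We have $2W(z_k,p)=r_k^2-r_{k+1}^2+s_k^2\ge0$. By (8) for the pair $z_l,z_{l+1}$,
$$2W(z_l,z_{l+1})=3s_l^2+s_{l+1}^2-\|v_l-v_{l+1}\|^2\ge2s_l^2-K(s_l^2-s_{l+1}^2).$$
Hence, for $N\le k<2N$,
$$Hs_{3N}^2\le K(s_k^2-s_{k+H}^2)+r_k^2-r_{k+1}^2+2|\omega_T(z_k,z_{k+H},p)|+2\sum_{h,j}|\omega_T(\mathbf x_{k,h,j})|.$$

Sum over these $k$. The first term contributes at most $KHs_N^2$. We have $\mathbf x_{k+1,h,j}=T\mathbf x_{k,h,j}$ and $|\mathbf x_{N,h,j}|^2\le6h^2s_N^2$. So, by (17), the last term contributes at most
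$$2KN^{1-\theta}\sum_h\frac H{2h}\,6h^2s_N^2=6KN^{1-\theta}H(H-1)s_N^2 .$$
Adding the contributions gives (18). □

## 5. Split feasibility problem for GAN operators.

We can now prove the main theorem. Its assertions under regularity are standard for $\lambda_1,\lambda_2\le2$ (compare [5]). They are included so that the theorem contains [8, Theorem 7].

**Theorem 2.** *Let $B\colon\mathcal K_1\to\mathcal K_2$ be a nonzero bounded linear operator between real Hilbert spaces. Let $G_i$ be $\mu_i$-GAN with exponent $\lambda_i>0$, let $F\ne\varnothing$, and let $z_k$ be given by (2).*

*(i) The sequence converges weakly to some $z_\infty\in F$. With $\Lambda$ as in (3),*
$$\|z_{k+1}-z_k\|\le C\,d(z_0,F)(k+1)^{-1/\Lambda}\quad\text{and}\quad\|z_{k+1}-z_k\|=o(k^{-1/\Lambda}),$$
*where $C$ depends only on $\lambda_1,\lambda_2,\mu_1,\mu_2,\gamma$.*

*(ii) If (N) holds, or if the problem is boundedly regular, then $z_k\to z_\infty$ in norm.*

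*(iii) If (L) holds, or if the problem is boundedly linearly regular, then for some $q\in(0,1)$ and all $k$,*
$$d(z_{k+1},F)\le q\,d(z_k,F),\qquad\|z_k-z_\infty\|\le2d(z_0,F)q^k.$$

**Proof.** (i) Weak convergence is part of Lemma 2. We use the notation of Lemma 5 with $p=P_Fz_0$.

By (17), $\Omega(N,H)\le KN^{1-\theta}(H^2s_N^2+2r_0^2)$. So (18) gives
$$s_{3N}^2\le KN^{-\theta}\big(8Hs_N^2+5r_0^2/H\big).$$
Put $U_N=N^\theta s_N$. If $N^\theta\ge256K$, choose a power of two $H$ with $N^\theta/(512K)<H\le N^\theta/(256K)$. Then
$$U_{3N}^2\le\tfrac9{32}U_N^2+23040K^2r_0^2 .$$
If $N^\theta<256K$, then $U_{3N}\le1536Kr_0$, because $s_k\le2r_0$. By induction, $U_N\le1536Kr_0$ for $N=1,3,9,\dots$. Since $s_k$ is nonincreasing,
$$s_k\le4608Kr_0(k+1)^{-\theta}\quad\text{for all }k.$$

For the second estimate, fix $\varepsilon\in(0,1)$. For large $N$ choose a power of two $H\in(\varepsilon N^\theta/2,\varepsilon N^\theta]$. Then $Hs_N\le C\varepsilon r_0$. Since $r_N^2-r_{2N}^2\to0$, (18) gives
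$$\limsup_NN^{2\theta}s_{3N}^2\le C\varepsilon r_0^2+\frac4\varepsilon\limsup_NN^{\theta-1}\Omega(N,H).\tag{19}$$

Suppose $\Lambda<2$. The triple $\mathbf x=(z_N,z_{N+H},p)$ satisfies $|\mathbf x|^2\le6r_0^2$ and
$$|\mathbf x|^2-|T^N\mathbf x|^2\le H^2s_N^2+2(r_N^2-r_{3N}^2)\le C\varepsilon^2r_0^2+o(1).$$
By (17), the last term of (19) is at most $C\varepsilon^{2\theta-1}r_0^2$, where $2\theta-1>0$.

Suppose $\Lambda\ge2$. Applying (15) to the pairs $z_k,p$ gives $\sum_k\|Pv_k\|^\Lambda<\infty$. By Lemma 4(ii), telescoping and Hölder's inequality,
$$\Omega(N,H)\le3r_0^2+Cr_0\sum_{k=N}^{3N}\|Pv_k\|=o(N^{1-\theta}).$$
So the last term of (19) vanishes.

In both cases, letting $\varepsilon\to0$ proves $s_k=o(k^{-\theta})$.

(ii) By Lemma 2, $\rho(z_k)\to0$. Under bounded regularity, norm convergence follows from (4).

Now assume (N). The finite-dimensional case is clear, so let $\lambda_1\le1$. If $G_1\ne I$, Proposition 1(ii) applies to $z_k$. If $G_1=I$ and $\lambda_2\le1$, Proposition 2 applies. If $G_1=I$ and $B$ has finite rank, the iterates stay in the finite-dimensional affine space $z_0+\operatorname{im}B^*$.

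(iii) We first show that (L) implies bounded linear regularity. If $G_1\ne I$, Proposition 1(i) gives $F=\{p\}$ and $\rho(x)\ge t_0\|x-p\|$. If $G_1=I$ and $G_2\ne I$, it gives $F=p+\ker B$ and $\rho(x)\ge t_0\|B(x-p)\|$. This suffices because the range is closed. If both operators are the identity, there is nothing to prove.

So let $d(z_k,F)\le\kappa\rho(z_k)$ for all $k$. Inequality (9) with $x=z_k$ and $p=P_Fz_k$ gives
$$d(z_k,F)^2\le C\kappa^\nu\big(d(z_k,F)^2-d(z_{k+1},F)^2\big).$$
This proves the first estimate, and (4) gives the second. □

The next theorem shows that (N) and (L) cannot be weakened, and that the rate is optimal when $\Lambda>1$ and $\dim\mathcal K_1\ge2$.

**Theorem 3.** *Fix a nonzero bounded linear operator $B$ and exponents $\lambda_1,\lambda_2>0$. In each of the following cases there are GAN operators $G_1,G_2$ with these exponents and $0\in F$, and a point $z_0$, for which (2) behaves as stated.*

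*(i) If $\Lambda>1$, $\dim\mathcal K_1\ge2$ and $\varepsilon_k\to0$ is any given positive sequence, then $\|z_{k+1}-z_k\|\ge\varepsilon_kk^{-1/\Lambda}$ for infinitely many $k$.*

*(ii) If (N) fails, then $z_k$ does not converge in norm.*

*(iii) If (L) fails, then $\|z_k-z_\infty\|$ is not $O(q^k)$ for any $q\in(0,1)$.*

*In (i) and (ii), the constants $\mu_1,\mu_2$ may also be prescribed.*

**Proof.** The identity is GAN with all parameters. If $G_1=I$, then $T=\mathcal L\{G_2\}$. If $G_2=I$, then $T=G_1$, which is the Landweber transform of $G_1$ with respect to the identity of $\mathcal K_1$. So an example with $G_1=I$, built for the identity in place of $B$, yields an example with $G_2=I$ for the given $B$.

(i) If $\Lambda=\lambda_1$, we use this observation and replace $B$ by the identity. Otherwise $\Lambda=\lambda_B\le\lambda_2$. In either case we may assume that $\gamma>0$, and that $\Lambda\le2$ or $\gamma=1$.

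Put $\mu=\max\{1,\mu_1,\mu_2\}$. It suffices to find a $\mu$-GAN operator $G$ with exponent $\Lambda$ and $G0=0$ such that $L=\mathcal L\{G\}$ has a slow orbit. Let $c,m$ be the constants of Lemma 3 for $\Lambda$ and $\mu$.

For $0<\sigma\le1$, call a closed subspace $X\subseteq\mathcal K_1$ *$\sigma$-admissible* if it is invariant under $B^*B$, has dimension $2$ or is infinite-dimensional, and $\|Bx\|\ge\sigma\|x\|$ on $X$. Every spectral subspace of dimension at least two, corresponding to a subset of $[\sigma^2,1]$, contains such an $X$.

For such $X$, the space $E=BX$ is closed, $B^*E\subseteq X$, and $\|B^*y\|\ge\sigma\|y\|$ on $E$. Choose a skew-adjoint $J$ with $J^2=-I$ on $E$ and $J=0$ on $E^\perp$.

Suppose that $x\in X$ and $GBx=e^{-a}e^{bJ}Bx$, where $0\le a,b\le1/12$ and $(1-\sigma^2)b^2\le a$. The vector $f=(I-G)Bx$ lies in $E$, and
$$\tfrac b2\|Bx\|\le\|f\|=|1-e^{-a+ib}|\,\|Bx\|\le(a+b)\|Bx\|.$$
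Moreover,
$$\|x\|^2-\|Lx\|^2=(1-e^{-2a})\|Bx\|^2+\|f\|^2-\|B^*f\|^2 .$$
Therefore $Lx\in X$ and
$$\|x-Lx\|\ge\tfrac12\sigma^2b\|x\|,\qquad(1-6a)\|x\|^2\le\|Lx\|^2\le(1-\sigma^2a)\|x\|^2.\tag{20}$$

Below we choose numbers $c\ge h_1>h_2>\dots>0$, and put
$$a_j=h_j^m,\qquad b_j=ca_j^{1/\Lambda},\qquad N_j=\lfloor1/(12a_j)\rfloor .$$
Then
$$(1-6a_j)^{N_j}\ge\tfrac12,\qquad b_j\ge\tfrac c{24}N_j^{-1/\Lambda}.\tag{21}$$

*Case 1: $\Lambda\le2$, or $1$ is a multiple eigenvalue of $B^*B$.* Fix a $\sigma$-admissible $X$, using (S2) in the first situation and taking $\sigma=1$ in the second. Then $b\le ca^{1/\Lambda}$ implies $(1-\sigma^2)b^2\le a$. Put $\ell=\log(4/\sigma)$, $t_1=0$ and
$$t_{j+1}=t_j-\ell-2b_j/a_j-1 .$$
Let $(h,b)=(h_1,b_1)$ on $[0,\infty)$. Moving left from $t_j$ to $t_{j+1}$, define $h,b$ on three consecutive intervals:

- on the first, of length $\ell$, let $(h,b)=(h_j,b_j)$;
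- on the second, of length $2b_j/a_j$, keep $h=h_j$ and let $b$ pass linearly to $b_{j+1}$;
- on the third, of length $1$, keep $b=b_{j+1}$ and let $h$ pass linearly to $h_{j+1}$.

The hypotheses of Lemma 3 hold. Let $G$ be the resulting operator and $z_0\in X$ a unit vector. The function $a$ is positive and nondecreasing, so (20) gives $\|z_k\|\to0$ and $\|z_{k+1}\|\ge\|z_k\|/2$. Hence for each $j$ there is $n$ with $e^{t_j}/2\le\|z_n\|\le e^{t_j}$.

By induction, using (20) and (21), for $0\le i\le N_j$ we have
$$e^{t_j}/4\le\|z_{n+i}\|\le e^{t_j},\qquad\log\|Bz_{n+i}\|\in[t_j-\ell,t_j].$$
Consequently,
$$s_{N_j}\ge s_{n+N_j}\ge\frac{c\sigma^2}{192}\,e^{t_j}N_j^{-1/\Lambda}.$$
The number $t_j$ depends only on $h_1,\dots,h_{j-1}$. So we can choose $h_j$ so small that $N_j\ge j$ and $\varepsilon_{N_j}\le c\sigma^2e^{t_j}/192$.

*Case 2: the remaining case.* Now $\Lambda>2$ and $\gamma=1$, but $1$ is not a multiple eigenvalue. By (S2), the spectrum of $B^*B$ accumulates at $1$. Choose $h_j$ so that $N_j\ge j$ and $\varepsilon_{N_j}\le2^{-j}c/192$.

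Using disjoint spectral intervals, choose mutually orthogonal $\sqrt{1-a_j}$-admissible subspaces $X_j$, with associated $E_j$ and $J_j$. The spaces $E_j$ are also mutually orthogonal. Let $G$ be the linear operator equal to $e^{-a_j}e^{b_jJ_j}$ on $E_j$ and to the identity on the orthogonal complement of all the $E_j$. Each block is $\mu$-GAN with exponent $\Lambda$ by Lemma 3. So is $G$, by Minkowski's inequality in $\ell^{\Lambda/2}$.

Take $z_0=\sum_j2^{-j}x_j$ with unit vectors $x_j\in X_j$. Applying (20) and (21) to the $j$th component gives $s_{N_j}\ge2^{-j}(c/192)N_j^{-1/\Lambda}$, as required.

(ii) If (N) fails, then $\dim\mathcal K_1=\infty$, and either $\lambda_1>1$, or $\lambda_2>1$ and $B$ has infinite rank. Apply Proposition 3 to the identity of $\mathcal K_1$ in the first case, and to $B$ in the second.

(iii) The operator $Gy=y-\frac12\min\{1,\|y\|\}y$ satisfies (5) with $\lambda=1$ and $\mu=1/2$. So it is GAN with every exponent at least $1$.

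If $\lambda_2\ge1$, take $G_1=I$, $G_2=G$ and $Bz_0\ne0$. Then $F=\ker B$ and
$$\|Bz_{k+1}\|\ge\big(1-\tfrac12\min\{1,\|Bz_k\|\}\big)\|Bz_k\|.$$
Linear convergence would give $\sum_k\|Bz_k\|<\infty$. The displayed inequality would then keep $\|Bz_k\|$ away from $0$, a contradiction. The case $\lambda_1\ge1$ follows from the observation at the start of the proof.

Finally, suppose that $\operatorname{im}B$ is not closed. Take $G_1=I$ and $G_2\equiv0$, so that $z_k=(I-B^*B)^kz_0$ and $F=\ker B$. The spectrum of $B^*B$ accumulates at $0$. So we can choose $z_0$ whose spectral measure $\mathfrak m$ charges every interval $(0,\varepsilon)$. Then
$$d(z_k,F)^2\ge(1-\varepsilon)^{2k}\,\mathfrak m((0,\varepsilon))\quad\text{for every }\varepsilon\in(0,1),$$
which excludes linear convergence. □

**Remark.** Theorem 3(i) makes no claim for $\Lambda=1$. In that case the uniform bound in Theorem 2(i) still has the right order whenever $\lambda_i\ge1$ and $\mu_i\le1$ for some $i$. Indeed, take $G_i=\frac k{k+1}I$ and let the other operator be $I$. Then $\|T^{k+1}-T^k\|\ge1/(e(k+1))$.

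## 6. Matrix completion.

In matrix completion the natural operator $B$ is not invertible. Let a matrix $M$ be known on an index set $\Gamma$ with at least two elements. Put $BA=(w_{ij}A_{ij})_{(i,j)\in\Gamma}$ with positive weights $w_{ij}$. These weights are the nonzero singular values of $B$.

Let $G_1$ be the projection onto a closed convex set containing a completion of $M$, such as a nuclear norm ball or the positive semi-definite cone. It is $1$-GAN with exponent $2$. Let $G_2$ be any GAN operator with exponent $\lambda_2$ whose only fixed point is $BM$.

By Theorem 2, the iterates converge to a completion of $M$ in that set. For equal weights the steps are $o(k^{-1/\max\{2,\lambda_2\}})$. If the largest weight occurs only once, they are $o(k^{-1/2})$ for every $\lambda_2$. Special choices can be faster: for constant $G_2$ the scheme is a projected gradient method, for which the rate $o(1/k)$ is known [7].
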